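# A Short Proof of the Consistency of Robust Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust kernel density estimator (RKDE) is an M-estimate of location in the reproducing kernel Hilbert space of a smoothing kernel. Vandermeulen and Scott (2013) proved that it is $L^1$ consistent under the bandwidth conditions of the ordinary kernel density estimator (KDE). We give a short, self-contained proof of their theorem. Two elementary inequalities, valid for every sample and every bandwidth, bound the $L^1$ distance between the RKDE and the KDE by 64 times the average entry of the normalized kernel matrix. Consistency follows on taking expectations. The argument also removes the assumptions that the density is square integrable and that the loss is strictly convex, is twice differentiable, and has a bounded derivative.

**Keywords:** Kernel Density Estimation, M-Estimation, Reproducing Kernel Hilbert Space, Consistency

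## 1. Introduction

Suppose $X_1,\ldots,X_n$ are drawn independently from a pdf $f$ on $\mathbb{R}^d$. Fix $q\ge 0$ such that $q(\|\cdot\|_2)$ integrates to one and the kernels $k_\sigma(x,y)=\sigma^{-d}q(\|x-y\|_2/\sigma)$ are positive-semidefinite. Write $\mathcal{H}_\sigma$ for the reproducing kernel Hilbert space of $k_\sigma$ and put $\Phi_\sigma(x)=k_\sigma(\cdot,x)$, so that $\langle\Phi_\sigma(x),\Phi_\sigma(y)\rangle=k_\sigma(x,y)$. Norms and inner products without a subscript are those of $\mathcal{H}_\sigma$.

Every $\Phi_\sigma(x)$ is a pdf and has norm
$$\tau:=\sqrt{q(0)}\,\sigma^{-d/2}.$$
By the Cauchy-Schwarz inequality,
$$0\le k_\sigma(x,y)\le\tau^2, \tag{1}$$
and in particular $q(0)>0$. The bandwidth $\sigma$ depends on $n$, and limits are taken as $n\to\infty$. The usual conditions $\sigma\to0$ and $n\sigma^d\to\infty$ say that $\tau\to\infty$ and $\tau^2/n\to0$.

The KDE is
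$$\bar f_\sigma^n=\frac1n\sum_{i=1}^n\Phi_\sigma(X_i).$$
Given a loss $\rho$, the RKDE $f_\sigma^n$ of Kim and Scott (2012) minimizes
$$J_\sigma^n(g)=\frac1n\sum_{i=1}^n\rho\left(\|\Phi_\sigma(X_i)-g\|\right)$$
over $g\in\mathcal{H}_\sigma$. We will deduce its consistency from the deterministic inequality
$$\left\|f_\sigma^n-\bar f_\sigma^n\right\|_1\le\frac{64\,\|\bar f_\sigma^n\|^2}{\tau^2}=\frac{64}{n^2}\sum_{i,j=1}^n\frac{k_\sigma(X_i,X_j)}{\tau^2}. \tag{2}$$

### 1.1. Related Work

The consistency of the RKDE is Theorem 5 of Vandermeulen and Scott (2013), and theirs is the only earlier proof we know of. It has three stages. A geometric argument and the Vapnik-Chervonenkis inequality confine the RKDE to a ball in $\mathcal{H}_\sigma$. Derivative estimates for the loss then show that the iteratively reweighted least squares map is a contraction on that ball. Finally, convergence in $\mathcal{H}_\sigma$ is converted to convergence in $L^1$. Lemmas 4 and 5 below replace all three stages, and neither involves probability or a limit. We keep one idea from their Lemma 7, which is to compare the risk of the RKDE with the risk of the zero vector.

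The representation of the RKDE as a weighted KDE is due to Kim and Scott (2012), who also use the expansion in (4) to interpret the weights. A risk comparison and a first-order condition are likewise used to bound the distance from a geometric median to a mean by Minsker and Strawn (2023, Theorem 3.3).

Vishwanath et al. (2020) study the RKDE for compactly supported densities, treating the population version as $\sigma\to0$ and the sample version at fixed $\sigma$. Vandermeulen and Scott (2014) and Humbert et al. (2020) prove consistency results for other robust variants of the KDE.

## 2. KDE Consistency Proof

The result of this section and its method of proof are classical (Devroye and Györfi, 1985; Devroye and Lugosi, 2001). We include the proof to keep the paper self-contained. The difference of two pdfs $u$ and $v$ integrates to zero, which gives Scheffé's identity
$$\|u-v\|_1=2\int(u-v)_+. \tag{3}$$

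**Theorem 1** *For every pdf $f$, if $\sigma\to0$ and $n\sigma^d\to\infty$, then $\mathbb{E}\|\bar f_\sigma^n-f\|_1\to0$.*

**Proof** Put $\bar f_\sigma(x)=\mathbb{E}\,k_\sigma(x,X_1)$. By continuity of translation in $L^1$ and dominated convergence,
$$\|\bar f_\sigma-f\|_1\le\int q(\|z\|_2)\,\|f(\cdot-\sigma z)-f\|_1\,dz\to0.$$
By independence and (1),
$$\mathbb{E}\int\left(\bar f_\sigma^n-\bar f_\sigma\right)^2\le\frac1n\,\mathbb{E}\int k_\sigma(x,X_1)^2\,dx\le\frac{\tau^2}{n}.$$
Let $B\subset\mathbb{R}^d$ be a ball, of volume $\lambda(B)$. Apply (3), using $(f-\bar f_\sigma^n)_+\le f$ outside $B$ and the triangle and Cauchy-Schwarz inequalities inside $B$:
$$\frac12\,\mathbb{E}\|f-\bar f_\sigma^n\|_1\le\int_{B^C}f+\|f-\bar f_\sigma\|_1+\sqrt{\lambda(B)\,\tau^2/n}.$$
The last two terms tend to zero, and the first can be made arbitrarily small by the choice of $B$. ■

## 3. RKDE Consistency

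We first recall the hypotheses on the loss and the formula for the weights of the RKDE.

### 3.1. Previous Results

For a differentiable loss $\rho:[0,\infty)\to[0,\infty)$, write $\psi=\rho'$ and $\varphi(x)=\psi(x)/x$. We assume the following.

(A1) $\rho$ is convex and strictly increasing, with $\rho(0)=0$ and $\lim_{x\to0}\rho(x)/x=0$.

(A2) $\varphi$ is nonincreasing and has a finite limit at zero, denoted $\varphi(0)$.

These are conditions (B1), (B2), (B3) and (B6) of Vandermeulen and Scott (2013), with strict convexity relaxed to convexity. Their theorem further assumes that $\psi$ is bounded (B4), that $\rho''$ exists and is nonincreasing (B5), and that $f\in L^2(\mathbb{R}^d)$. We need none of these three.

The next lemma is the representer theorem of Kim and Scott (2012).

**Lemma 2** *Under (A1) and (A2), $J_\sigma^n$ attains its minimum. If $g$ is a minimizer and $r_i=\|\Phi_\sigma(X_i)-g\|$, then*
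$$g=\sum_{i=1}^n\alpha_i\Phi_\sigma(X_i),\qquad\alpha_i=\frac{\varphi(r_i)}{\sum_{l=1}^n\varphi(r_l)}>0.$$
*In particular, $g$ is a pdf.*

**Proof** Projection onto the convex hull of the $\Phi_\sigma(X_i)$ does not increase the distance to any of them. This hull is compact and $J_\sigma^n$ is continuous, so a minimizer exists.

The map $h\mapsto\rho(\|h\|)$ has gradient $\varphi(\|h\|)h$. This follows from the chain rule when $h\ne0$ and from $\rho(x)/x\to0$ when $h=0$. A minimizer therefore satisfies
$$\sum_{i=1}^n\varphi(r_i)\left(\Phi_\sigma(X_i)-g\right)=0.$$
All the $\varphi(r_i)$ are positive, because $\psi(x)\ge\rho(x)/x>0$ for $x>0$ and $\varphi(0)\ge\varphi(1)$. Solving for $g$ gives the formula. ■

When $\rho$ is strictly convex the minimizer is unique. In general $f_\sigma^n$ may be any measurable choice of minimizer, as our bounds hold for all of them.

### 3.2. Consistency Theorem and Proof

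The following statement contains Theorem 5 of Vandermeulen and Scott (2013).

**Theorem 3** *Let $f$ be any pdf on $\mathbb{R}^d$, and assume (A1) and (A2). If $\sigma\to0$ and $n\sigma^d\to\infty$, then $\mathbb{E}\|f_\sigma^n-f\|_1\to0$, and hence $\|f_\sigma^n-f\|_1\xrightarrow{p}0$.*

For the next two lemmas, fix the sample and the bandwidth. Write $g=f_\sigma^n$, take $r_i$ and $\alpha_i$ from Lemma 2, and set
$$s=\sqrt{\tau^2+\|g\|^2}.$$
Since $\langle g,\Phi_\sigma(X_i)\rangle=g(X_i)\ge0$, expanding the square gives
$$r_i^2=s^2-2\langle g,\Phi_\sigma(X_i)\rangle\le s^2. \tag{4}$$
We will average (4) in two ways. With the uniform weights $1/n$, it bounds the norm of the RKDE by that of the KDE.

**Lemma 4** $\|g\|\le4\|\bar f_\sigma^n\|$.

**Proof** By Jensen's inequality and the minimality of $g$,
$$\rho\Big(\frac1n\sum_{i=1}^n r_i\Big)\le J_\sigma^n(g)\le J_\sigma^n(0)=\rho(\tau).$$
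As $\rho$ is strictly increasing, $\frac1n\sum_i r_i\le\tau$. Averaging (4) and using $r_i\le s$, we get
$$s^2-2\langle g,\bar f_\sigma^n\rangle=\frac1n\sum_{i=1}^n r_i^2\le s\tau\le\frac{s^2+\tau^2}{2}=s^2-\frac{\|g\|^2}{2}.$$
Thus $\|g\|^2\le4\langle g,\bar f_\sigma^n\rangle\le4\|g\|\,\|\bar f_\sigma^n\|$. ■

With the weights $\alpha_i$, it shows that no weight falls much below $1/n$ when $\|g\|/\tau$ is small.

**Lemma 5** *For every $j$, $\;n\alpha_j\ge1-2\|g\|^2/\tau^2$.*

**Proof** The function $\psi$ is nonnegative and nondecreasing, $\varphi$ is nonincreasing, and $r_i,r_j\le s$. So for all $i$ and $j$,
$$r_i^2\varphi(r_i)=r_i\psi(r_i)\le s\psi(s)=s^2\varphi(s)\le s^2\varphi(r_j).$$
Dividing by $\sum_l\varphi(r_l)$ gives $\alpha_ir_i^2\le s^2\alpha_j$. Sum over $i$, using (4) and $\sum_i\alpha_i\Phi_\sigma(X_i)=g$:
$$s^2-2\|g\|^2=\sum_{i=1}^n\alpha_ir_i^2\le ns^2\alpha_j.$$
Dividing by $s^2$ and using $s\ge\tau$ proves the lemma. ■

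**Proof of Theorem 3** Let $\delta=32\|\bar f_\sigma^n\|^2/\tau^2$. Lemmas 4 and 5 give $\alpha_j\ge(1-\delta)/n$ for every $j$. Since the kernel is nonnegative,
$$f_\sigma^n\ge(1-\delta)\bar f_\sigma^n\quad\text{pointwise}. \tag{5}$$
By (3), $\|f_\sigma^n-\bar f_\sigma^n\|_1=2\int(\bar f_\sigma^n-f_\sigma^n)_+\le2\delta$, which is (2).

It remains to take expectations in (2). For any $x$, split the following integral according to whether $f(y)\le\tau$. Using $\int k_\sigma(x,y)\,dy=1$ on the first part and (1) on the second gives
$$\int k_\sigma(x,y)f(y)\,dy\le\tau+\tau^2\int_{\{f>\tau\}}f.$$
By independence, the same bound holds for $\mathbb{E}\,k_\sigma(X_i,X_j)$ when $i\neq j$. Each of the $n$ diagonal terms of the sum in (2) equals one, so
$$\mathbb{E}\left\|f_\sigma^n-\bar f_\sigma^n\right\|_1\le64\left(\frac1n+\frac1\tau+\int_{\{f>\tau\}}f\right).$$
The right side tends to zero because $\tau\to\infty$ and $f$ is integrable. Theorem 1 and the triangle inequality now give $\mathbb{E}\|f_\sigma^n-f\|_1\to0$, and Markov's inequality gives convergence in probability. ■

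## 4. Discussion

Inequality (5) shows why the RKDE and the KDE have the same limit. At small bandwidth most pairs of feature vectors are nearly orthogonal, so $\delta$ is small, and no observation can lose more than a fraction $\delta$ of its weight. This comparison needs only $n\to\infty$ and $\sigma\to0$. The condition $n\sigma^d\to\infty$ is used solely for the consistency of the KDE.

Vandermeulen and Scott (2013) left $L^1$ rates for future work, and (2) supplies one under their assumption $f\in L^2(\mathbb{R}^d)$. Integrating $f(x)f(y)\le\frac12\left(f(x)^2+f(y)^2\right)$ against $k_\sigma(x,y)$ gives $\mathbb{E}\,k_\sigma(X_1,X_2)\le\|f\|_2^2$, which is the content of their Lemma 8. Hence, for every $n$ and $\sigma$,
$$\mathbb{E}\|f_\sigma^n-f\|_1\le\mathbb{E}\|\bar f_\sigma^n-f\|_1+64\left(\frac1n+\frac{\|f\|_2^2}{q(0)}\,\sigma^d\right).$$

Finally, the right side of (2) does not involve $\rho$. Theorem 3 therefore remains true when the loss varies with $n$ or is chosen from the data, provided it satisfies (A1) and (A2). This includes Huber's loss with any data-dependent positive threshold. Convexity enters both Lemma 4 and Lemma 5, so the proof does not cover nonconvex losses such as Hampel's.
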